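# A HOPF-LAX FORMULA FOR $u_t+H(Du,u)=0$ WITH $H$ CONVEX IN THE GRADIENT, AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the equation $u_t+H(Du,u)=0$ by quadratures for every continuous Hamiltonian that is convex in the gradient, with no homogeneity, monotonicity or coercivity. The formula is a finite-dimensional inf-sup built on one-dimensional integrals, and it contains both the Hopf-Lax formula and the level sum formula. It always satisfies the equation in the viscosity sense for discontinuous extended real-valued functions. For bounded continuous data, and under a one-sided Lipschitz condition in $u$, it is the unique continuous solution of the Cauchy problem that is bounded on finite time intervals. We deduce that this function has finitely many analytic pieces, globally in time, when $H$ and the data are semialgebraic. We also homogenize $u_t+H(Du,u/\varepsilon)=0$ when such an $H$ is stationary ergodic and uniformly bounded in its second variable and the data are bounded and continuous. In the 1-periodic case the error is at most $2\varepsilon$.

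## 1. Introduction

The known explicit solutions of the Cauchy problem

$$u_t+H(Du,u)=0\quad\text{on } ]0,+\infty[\times\mathbb R^n,\qquad u(0,\cdot)=g, \tag{1.1}$$

come from operations that a conjugation turns into a sum. When $H$ is convex and independent of $u$, the operation is the infimal convolution, and one gets the Hopf-Lax formula $u(t,x)=\inf_z\,(g(z)+tH^*(\frac{x-z}t))$ ([5], [15]). When $H(p,r)$ is sublinear in $p$ and nondecreasing in $r$, Barron, Jensen and Liu ([7]) found that

$$u(t,x)=\inf_z\ g(z)\vee h\Big(\frac{x-z}t\Big),\qquad h(v)=\inf\{r:\langle v,p\rangle\le H(p,r)\ \ \forall p\}. \tag{1.2}$$

This is a level sum: its strict lower level sets are Minkowski sums. Volle ([21]) studied the conjugation that linearizes it, namely $f^c(p,r)=\sup\{\langle x,p\rangle:f(x)<r\}$, and used it to treat unbounded quasiconvex data. Related work deals with nonconvex Hamiltonians and quasiconvex data ([8]), semicontinuous data ([4]), and Hamiltonians that are not nondecreasing in $r$ ([1], [2]); see also [19].

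As far as we know, all finite-dimensional formulas allowing a dependence on $u$ rest on positive homogeneity in $p$ or on a special form such as $H(p)+\lambda r$. Even $\frac12|p|^2+V(r)$ is not covered. For general convex Hamiltonians, under regularity and growth assumptions, the available representations are infima over all curves, as in the variational principle of Herglotz ([9], [17]).

We show here that continuity of $H$ and convexity in $p$ are enough. For $\eta=(\tau,p)$ let $q_-(\eta,r)$ and $q_+(\eta,r)$ be the endpoints of the interval $\{q\ge0:\tau+qH(p/q,r)\le0\}$, with $q_-=+\infty$ if it is empty. Define $u(t,x)$ as the infimum of the numbers $b$ for which there are a point $z$ and an interval $[m,M]$, containing $a=g(z)$ and $b$, such that

$$\tau t+\langle x-z,p\rangle\le\int_a^b q_-\,dr-\int_{[m,a]\cup[b,M]}(q_+-q_-)\,dr$$

whenever $q_-(\eta,\cdot)$ is bounded on $[m,M]$. The semicontinuous envelopes of $u$ always satisfy the viscosity inequalities where they are finite (Theorem 5.1). If $g$ is lower semicontinuous (l.s.c.) and bounded below, and $H(0,r)\le\kappa(1+|r|)$, then $u$ is the least supersolution of (1.1) that is bounded below on finite time intervals. If $g$ is bounded and continuous and $H(p,r)+\lambda r$ is nondecreasing in $r$ for some $\lambda$, then $u$ is the unique continuous solution that is bounded on such intervals (Theorem 5.5). For l.s.c. quasiconvex data the variable $z$ disappears, and the infimum involves only four real parameters, whatever the dimension (Corollary 4.1).

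The integrals above have a classical origin. The numbers $1/q_\pm$ are slopes of plane waves, which form a complete integral of the equation ([12]), and similar quadratures give travel times along rays in layered media ([3]). The difficulty is that a characteristic may oscillate in $u$ arbitrarily often, and one has to find the minimal value among all of them. We prove that two turning points always suffice, and that there is no duality gap once the range of $u$ along the path is fixed (Theorem 3.3). The proof follows the principle of the level sum: one adds convex sets, one for each thin layer of values of $u$ that is crossed, and passes to support functions. The link between paths and viscosity inequalities follows the approach of [6], [14], [20].

Two consequences are given in the last section. If $H$ and $g$ are semialgebraic, then $u$ has finitely many analytic (or identically infinite) pieces in the whole half-space, without smoothness or strict convexity of $H$ (Theorem 6.1).

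The second consequence concerns $u_t+H(Du,u/\varepsilon)=0$. Periodic homogenization of such equations is due to Imbert and Monneau ([16]). The rate $O(\varepsilon)$ was obtained for a class of convex Hamiltonians, which may also oscillate in $x$, by Mitake, Ni and Tran ([18]). For our Hamiltonians, when 1-periodic in $r$, we bound the error by $2\varepsilon$, independently of $H$, $g$, $t$ and $n$ (Theorem 6.3). We also prove almost sure homogenization for bounded continuous data when $H$ is stationary ergodic and uniformly bounded in $r$ (Theorem 6.4).

## 2. Definitions, notations

Throughout, $H:\mathbb R^n\times\mathbb R\to\mathbb R$ is continuous, $H(\cdot,r)$ is convex for every $r$, and $g$ maps $\mathbb R^n$ into $\mathbb R\cup\{+\infty\}$. We write $X=(t,x)$, $\eta=(\tau,p)$ and $\langle X,\eta\rangle=\tau t+\langle x,p\rangle$. The support function of a set $A$ is $i_A^*$, and the Legendre-Fenchel conjugate of $G$ is $G^*$. The symbols $\vee,\wedge$ stand for max and min, $r^\pm=(\pm r)\vee0$, and $\inf\emptyset=+\infty$.

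Let $G:\mathbb R^n\to\mathbb R$ be convex. Put $\hat G(p,q)=qG(p/q)$ for $q>0$, and let $\hat G(p,0)$ be the limit as $q\downarrow0$. Since $G^*+G(0)\ge0$, one has for all $q\ge0$

$$\hat G(p,q)=\sup_{G^*(v)<+\infty}\big(\langle v,p\rangle-qG^*(v)\big)=\sup_{s>0}\Big((q+s)G\Big(\frac p{q+s}\Big)-sG(0)\Big). \tag{2.1}$$

We associate with $G$ a closed convex cone and a closed, possibly empty, interval:

$$C(G)=\{(t,x,\ell):t\ge0,\ \langle x,p\rangle-tG(p)\le\ell\ \ \forall p\},\qquad Q_G(\eta)=\{q\ge0:\tau+\hat G(p,q)\le0\}.$$

The cone consists of the points with $t>0$ and $\ell\ge tG^*(x/t)$, together with the points $(0,0,\ell)$, $\ell\ge0$. Hence (2.1) gives, for real $q$,

$$q\in Q_G(\eta)\iff\langle X,\eta\rangle\le q\ell\quad\text{for all }(X,\ell)\in C(G). \tag{2.2}$$

In particular the pairs $(\eta,q)$ with $q\in Q_G(\eta)$ form a convex cone. Also, $Q_G(\eta)$ shrinks when $G$ increases.

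For $G=H(\cdot,r)$ we write $\hat H(p,q,r)$, $C_r$ and $Q(\eta,r)$, and we set

$$q_-(\eta,r)=\inf Q(\eta,r),\qquad q_+(\eta,r)=\sup Q(\eta,r).$$

By the last expression in (2.1), $\hat H$ is l.s.c. So the set of $r$ for which $Q(\eta,r)$ meets a given compact interval is closed. It follows that $q_-(\eta,\cdot)$ is l.s.c. and $q_+(\eta,\cdot)$ is Borel. The same holds jointly in $(r,H)$, for locally uniform convergence of $H$. We call $\eta$ *admissible* on a compact interval $I$ if $\sup_Iq_-(\eta,\cdot)<+\infty$.

A *path* is a Lipschitz map $(\Xi,\rho)=(\theta,\xi,\rho)$, from a compact interval into $\mathbb R\times\mathbb R^n\times\mathbb R$, such that $(\dot\Xi,\dot\rho)\in C_\rho$ almost everywhere. This means

$$\dot\theta\ge0,\qquad\langle\dot\xi,p\rangle-\dot\theta H(p,\rho)\le\dot\rho\quad\text{for all }p. \tag{2.3}$$

Here $\theta$ is the time, $\xi$ the position and $\rho$ the value. Paths can be concatenated, and those with constant $\theta$ are the upward vertical segments. If $k\ge1$ and $H(p,\rho)\le k-1$ for $|p|\le1$, then (2.3) implies

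$$\dot\theta+|\dot\xi|\le\dot\rho+k\dot\theta,\qquad|(\dot\Xi,\dot\rho)|\le(k+2)(\dot\rho+k\dot\theta). \tag{2.4}$$

Suppose that a path joins $(X_0,a)$ to $(X_1,b)$, and that $q$ is a bounded Borel function with $q(r)\in Q(\eta,r)$ on the range of $\rho$. Then (2.2) and a change of variable give

$$\langle X_1-X_0,\eta\rangle\le\int q(\rho)\dot\rho\,ds=\int_a^bq(r)\,dr. \tag{2.5}$$

We shall use the following form of the viability theorem.

**Lemma 2.1.** ([10], Chapter 4, Theorem 2.4) *Let $F$ be a bounded multifunction on $\mathbb R^N$ with closed graph and nonempty convex values, and let $S\subset\mathbb R^N$ be closed. Assume that $\min_{f\in F(y)}\langle f,\nu\rangle\le0$ for each $y\in S$ and each proximal normal $\nu$ to $S$ at $y$. Then from every point of $S$ there starts a solution of $\dot y\in F(y)$ that stays in $S$ for all $s\ge0$.*

Fix $p$ and $r_0$. Apply the lemma with $S=\mathbb R^{n+2}$ to the sets $-\{(1,v,\langle v,p\rangle-H(p,r)):v\in\partial_pH(p,r)\}$, with $r$ truncated to $[r_0-1,r_0+1]$. One obtains $s_0,c>0$ such that every $(X,b)$ with $|b-r_0|\le\frac12$ is the end of a $c$-Lipschitz path on $[-s_0,0]$ satisfying

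$$\dot\theta=1,\qquad\dot\rho=\langle\dot\xi,p\rangle-H(p,\rho). \tag{2.6}$$

## 3. A duality theorem for paths with prescribed range

Let $I=[m,M]$ and $a,b\in I$. If $\eta$ is admissible on $I$ we set

$$\Phi_I(\eta,a,b)=\int_a^bq_-(\eta,r)\,dr-\int_{[m,a]\cup[b,M]}\big(q_+(\eta,r)-q_-(\eta,r)\big)\,dr, \tag{3.1}$$

where the first integral is oriented. The value $-\infty$ is allowed. If $\eta$ is not admissible on $I$ we set $\Phi_I(\eta,a,b)=+\infty$.

**Lemma 3.1.** *If a path joins $(X_0,a)$ to $(X_1,b)$ and $\rho$ has range $I$, then $\langle X_1-X_0,\eta\rangle\le\Phi_I(\eta,a,b)$ for every $\eta$.*

*Proof.* Let $\eta$ be admissible on $I$, and put $d_j=(q_+-q_-)\wedge j$ for $j\in\mathbb N$. Both $q_-$ and $q_-+d_j$ belong to $Q(\eta,\cdot)$ on $I$. By (2.2),

$$\langle\dot\Xi,\eta\rangle\le q_-(\rho)\dot\rho-d_j(\rho)\dot\rho^{\,-}\quad\text{a.e.}$$

The first term integrates to $\int_a^bq_-\,dr$. For the second, note that if $f\ge0$ is bounded and Borel and $s_1\le s_2$, then

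$$\int f(\rho)\dot\rho^{\,-}ds\ge-\int_{s_1}^{s_2}f(\rho)\dot\rho\,ds=\int_{\rho(s_2)}^{\rho(s_1)}f\,dr.$$

Use this with $f=d_j1_{[m,a]}$, between the start of the path and a point where $\rho=m$. Use it again with $f=d_j1_{[b,M]\setminus[m,a]}$, between a point where $\rho=M$ and the end. Adding, we get $\int d_j(\rho)\dot\rho^{\,-}ds\ge\int_{[m,a]\cup[b,M]}d_j\,dr$. It remains to let $j\to\infty$. □

The next lemma treats the crossing of a single layer.

**Lemma 3.2.** *Let $G:\mathbb R^n\to\mathbb R$ be convex, let $\ell\in\mathbb R$, and assume that $\ell>0$ or $G(0)>0$. Then the convex set $A=\{X:(X,\ell)\in C(G)\}$ is nonempty. If $i_A^*(\eta)<+\infty$, there is $q\in Q_G(\eta)$ such that $q\ell\le i_A^*(\eta)$.*

*Proof.* Let $D$ be the projection of $C(G)$ on the last coordinate. It contains $[0,+\infty[$. If $G(0)>0$ it is all of $\mathbb R$, because $(1,v,-G(0))\in C(G)$ for $v\in\partial G(0)$. Thus $\ell$ is interior to $D$, and $A\neq\emptyset$.

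The function $\beta(\ell')=\sup\{\langle X,\eta\rangle:(X,\ell')\in C(G)\}$ is concave, greater than $-\infty$ on $D$, and finite at $\ell$. So it has a supergradient $q$ at $\ell$:

$$\langle X,\eta\rangle-q\ell'\le\beta(\ell)-q\ell\quad\text{for all }(X,\ell')\in C(G).$$

As $C(G)$ is a cone, the left side is always nonpositive and the right side is nonnegative. The conclusion follows from (2.2). □

The converse of Lemma 3.1 is the central step of the paper.

**Theorem 3.3.** *Let $K\subset\mathbb R^n$ be nonempty, closed and convex, $I=[m,M]$, $a,b\in I$ and $X\in\mathbb R^{1+n}$. The following are equivalent:*

*a) some path joins $\{0\}\times K\times\{a\}$ to $(X,b)$, and its component $\rho$ has range $I$;*

*b) $\langle X,\eta\rangle\le i_K^*(p)+\Phi_I(\eta,a,b)$ for every $\eta=(\tau,p)$ with $i_K^*(p)<+\infty$;*

*c) there is a path as in a) whose domain splits into three intervals, on each of which $\rho$ is monotone.*

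*Proof.* Clearly c) implies a), and a) implies b) by Lemma 3.1. Assume b), and fix $\delta\in]0,1]$.

Suppose first that $m<M$. Divide $I$ into closed layers of length at most $\delta$, with $a$ and $b$ among the division points. Follow the itinerary

$$a\to m\to M\to b\quad\text{if }a\le b,\qquad\qquad a\to M\to m\to b\quad\text{if }a>b.$$

Let $J_1,\dots,J_N$ be the layers crossed, in order and with repetitions. Put $\ell_j=|J_j|$ for an upward crossing and $\ell_j=-|J_j|$ for a downward one. The layers crossed downward are those contained in $[m,a]\cup[b,M]$, and each is crossed downward once. Hence, for admissible $\eta$,

$$\Phi_I(\eta,a,b)=\sum_{\ell_j>0}\int_{J_j}q_-\,dr-\sum_{\ell_j<0}\int_{J_j}q_+\,dr. \tag{3.2}$$

Set $G_j=\max_{r\in J_j}H(\cdot,r)$ and $A_j=\{Y:(Y,\ell_j)\in C(G_j)\}$.

If $\ell_j<0$, then $G_j(0)>0$. Indeed, $\eta=0$ is admissible, with $q_-=0$. If $G_j(0)\le0$, then $q_+(0,\cdot)=+\infty$ on $J_j$, so $\Phi_I(0,a,b)=-\infty$, contrary to b). Lemma 3.2 therefore applies to every $A_j$.

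We claim that $X$ lies in the closure of the nonempty convex set

$$(\{0\}\times K)+A_1+\dots+A_N. \tag{3.3}$$

If not, there is $\eta$ with $\langle X,\eta\rangle>i_K^*(p)+\sum_ji_{A_j}^*(\eta)$, all these terms being finite. Lemma 3.2 provides $q_j\in Q_{G_j}(\eta)$ with $q_j\ell_j\le i^*_{A_j}(\eta)$. For $r\in J_j$ we have $q_j\in Q(\eta,r)$, so $q_-\le q_j\le q_+$ on $J_j$. The layers cover $I$, hence $\eta$ is admissible on $I$. By (3.2), $\Phi_I(\eta,a,b)\le\sum_jq_j\ell_j$. This contradicts b) and proves the claim.

If $m=M$, take instead $N=1$, $G_1=H(\cdot,a)$ and $\ell_1=\delta$. The claim holds by the same argument, because $\Phi_I(\eta,a,b)=0\le q_1\delta$.

Now choose $z_\delta\in K$ and $Y_j\in A_j$ with $|(0,z_\delta)+\sum_jY_j-X|\le\delta$. Consider the polygonal line that starts at $(0,z_\delta,a)$ and has successive edges $(Y_j,\ell_j)$. It satisfies (2.3) with $H$ replaced by

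$$H_\delta(p,r)=\max_{|r'-r|\le\delta}H(p,r').$$

Its last component stays in $[m,M+1]$, and its end tends to $(X,b)$ as $\delta\to0$. By (2.4), its length is bounded independently of $\delta$.

Parametrize these lines on $[0,1]$ proportionally to arc length, and denote them by $(\Xi_\delta,\rho_\delta)$. Along a sequence $\delta\to0$ they converge uniformly to a Lipschitz map $(\Xi,\rho)$, and their derivatives converge weak-$*$ in $L^\infty$. For fixed $p$, $H_\delta(p,\rho_\delta)\to H(p,\rho)$ uniformly. So (2.3) holds almost everywhere for all rational $p$, and then for all $p$.

The limit is thus a path from $\{0\}\times K\times\{a\}$ to $(X,b)$, and $\rho$ has range $I$. Along a further subsequence the two turning parameters converge, which gives c). □

## 4. Explicit formulas

For $t\ge0$ and $x\in\mathbb R^n$ we define $u(t,x)\in\bar{\mathbb R}$ by

$$\boxed{\ u(t,x)=\inf_{z,\,I}\ \inf\big\{b\in I:\ \tau t+\langle x-z,p\rangle\le\Phi_I(\eta,g(z),b)\ \text{ for all }\eta=(\tau,p)\big\}\ } \tag{4.1}$$

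where $z$ runs over $\{g<+\infty\}$ and $I$ over the compact intervals containing $g(z)$.

Let $R$ be the set of ends of paths that start in $\{0\}\times\operatorname{epi}g$. Theorem 3.3 with $K=\{z\}$ shows that $b$ competes in (4.1), for some $z$ and $I$, exactly when $(t,x,b)\in R$. Since upward vertical segments are paths,

$$u(X)=\inf\{b:(X,b)\in R\},\qquad\{(X,b):b>u(X)\}\subset R\subset\operatorname{epi}u. \tag{4.2}$$

Formula (4.1) can be written with the second conjugation of [21],

$$\varphi^\gamma(X)=\sup_\eta\sup\{b\in\mathbb R:\langle X,\eta\rangle>\varphi(\eta,b)\}.$$

Put $\varphi_{a,I}(\eta,b)=\Phi_I(\eta,a,b\wedge M)$ for $b\ge m$, and $\varphi_{a,I}(\eta,b)=-\infty$ for $b<m$. This function is nondecreasing in $b$, so (4.1) becomes the inf-sup formula

$$u(t,x)=\inf_{z,\,I}\ \varphi_{g(z),I}^{\,\gamma}(t,x-z).$$

For quasiconvex data, the minimization in $z$ is replaced by a sum of conjugates.

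**Corollary 4.1.** *Let $g$ be l.s.c. and quasiconvex, and put $\alpha(p,a)=\sup\{\langle z,p\rangle:g(z)\le a\}$. Then $u(t,x)$ is the infimum of the numbers $b$ for which there are $a,m,M$ such that $a,b\in[m,M]$, $\{g\le a\}\ne\emptyset$, and*

$$\tau t+\langle x,p\rangle\le\alpha(p,a)+\Phi_{[m,M]}(\eta,a,b)\quad\text{whenever }\alpha(p,a)<+\infty.$$

*Proof.* Apply Theorem 3.3 with $K=\{g\le a\}$, and use (4.2). □

In several cases there are fewer parameters.

**Proposition 4.2.** *In (4.1), with $a=g(z)$, and in Corollary 4.1:*

*a) one may impose $m=a\wedge b$ if $H$ is nondecreasing in $r$, and $M=a\vee b$ if $H$ is nonincreasing in $r$;*

*b) if $H(0,\cdot)\le0$, only the case $a\le b$, $I=[a,b]$ occurs.*

*Proof.* If $H$ is nondecreasing in $r$, so is $q_-$. Raising $m$ to $a\wedge b$ then leaves the admissible vectors unchanged and does not decrease (3.1). The other case is symmetric. If $H(0,\cdot)\le0$, then $Q(0,r)=[0,+\infty[$ for all $r$. So $\Phi_I(0,a,b)=-\infty$ unless $m=a$ and $M=b$. □

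**Example 4.3.** a) Let $H$ be independent of $r$. We may take for $I$ the segment between $a$ and $b$, and then $\Phi_I=\inf\{q(b-a):q\in Q_H(\eta)\}$. By (2.2) and the bipolar theorem, the condition in (4.1) says that $(t,x-z,b-a)\in C(H)$. This is the Hopf-Lax formula.

b) Let $H$ be sublinear in $p$ and nondecreasing in $r$. Then $Q(\eta,r)$ is $[0,+\infty[$ if $\tau+H(p,r)\le0$, and is empty otherwise. The condition becomes $g(z)\le b$ and $\langle x-z,p\rangle\le tH(p,b)$ for all $p$. This is the level sum (1.2).

c) Let $H(p,r)=\frac12|p|^2+V(r)$, with $V$ continuous and, for brevity, positive. For $\eta=(-c,p)$ with $|p|=1$, one finds $q_\pm=(c\pm\sqrt{c^2-2V})/2V$. The condition in (4.1) is that

$$|x-z|\le ct+\int_{g(z)}^b\frac{c-\sqrt{c^2-2V(r)}}{2V(r)}\,dr-\int_{[m,g(z)]\cup[b,M]}\frac{\sqrt{c^2-2V(r)}}{V(r)}\,dr$$

for every $c\ge(2\max_{[m,M]}V)^{1/2}$. The conditions with $p=0$ follow from these by letting $c\to+\infty$.

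**Remark 4.4.** Both turning points can be needed at once. Take $n=2$ and $H(p,r)=|r|+r^-p_1+r^+p_2$, with $g(0)=-1$ and $g=+\infty$ elsewhere. Paths are characterized by $\dot\theta\ge0$, $\dot\xi=\dot\theta(\rho^-,\rho^+)$ and $\dot\rho\ge-|\rho|\dot\theta$.

Descend from $-1$ to $-e^2$ in time 2, jump to $e^2$, and descend to $1$ in time 2. This shows that $u(4,x)\le1$ at $x=(e^2-1,e^2-1)$. Conversely, any path from $(0,0,-1)$ to $(4,x,b)$ has $-m\ge(e^2-1)/4>\frac32$, and likewise $M>\frac32$. Moreover $b>0$, since $\rho$ stays positive once it is positive. Thus $m<a\wedge b$ and $M>a\vee b$ whenever $b\le\frac32$.

## 5. Application to Hamilton-Jacobi equations

A l.s.c. extended real-valued function $w$ is a *supersolution* if $\phi_t+H(D\phi,w)\ge0$ at each point with $t>0$ where $w$ is finite and $w-\phi$ has a local minimum, $\phi$ being $C^1$. Upper semicontinuous (u.s.c.) *subsolutions* are defined symmetrically. We denote by $u_*$ and $u^*$ the l.s.c. and u.s.c. envelopes of (4.1) on $[0,+\infty[\times\mathbb R^n$.

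**Theorem 5.1.** *For every $g$, the function $u_*$ is a supersolution and $u^*$ is a subsolution.*

*Proof.* Let $u_*-\phi$ have a local minimum at $X_0=(t_0,x_0)$, with $t_0>0$ and $u_*(X_0)=\phi(X_0)=r_0$. Suppose that $\phi_t+H(D\phi,r_0)<0$ at $X_0$, and write $\nabla\phi=(\phi_t,D\phi)$. Choose $\delta\in]0,t_0[$ so small that, for $(X,r)$ in the closed ball $N$ of radius $\delta$ about $(X_0,r_0)$,

$$u(X)\ge\phi(X),\qquad1\in Q(\nabla\phi(X)+\zeta,r)\quad\text{for }|\zeta|\le\delta.$$

Along a path in $N$, the function $\psi=\rho-\phi(\Xi)$ satisfies $\dot\psi\ge\delta|\dot\Xi|$, by (2.2). Since $|\dot\rho|\le\dot\psi+|\nabla\phi||\dot\Xi|$, it follows that $\dot\psi\ge c|(\dot\Xi,\dot\rho)|$ for a fixed $c>0$.

By (4.2) there are points of $R$ tending to $(X_0,r_0)$. The paths leading to them start outside $N$, so they eventually have a final arc in $N$ of length at least $\delta/2$. This arc lies in $R$, hence $\psi\ge0$ at its beginning and $\psi\ge c\delta/2$ at its end. But the final values of $\psi$ tend to $0$, a contradiction.

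Now let $u^*-\phi$ have a local maximum at $X_0$, with $t_0>0$ and $u^*(X_0)=\phi(X_0)=r_0$. Put $(\tau,p)=\nabla\phi(X_0)$ and suppose that $\tau+H(p,r_0)=2\delta>0$. Choose $X_j\to X_0$ and $b_j<u(X_j)$ with $b_j\to r_0$. Consider the paths (2.6) ending at $(X_j,b_j)$. After decreasing $s_0$ we have, for large $j$,

$$\frac d{ds}\big(\phi(\Xi)-\rho\big)=\phi_t+\langle\dot\xi,D\phi-p\rangle+H(p,\rho)\ge\delta.$$

At the starting point, therefore, $\rho>\phi(\Xi)\ge u(\Xi)$ for large $j$. That point belongs to $R$, and so does $(X_j,b_j)$. This contradicts $b_j<u(X_j)$. □

**Lemma 5.2.** *One has $u(0,\cdot)=g$. If $g$ is u.s.c., then $u^*(0,\cdot)=g$. If $g$ is l.s.c. and bounded below, then $u_*(0,\cdot)=g$.*

*Proof.* The first assertion holds because paths with constant $\theta$ are upward vertical segments.

Let $g$ be u.s.c. and $b>g(x_0)$. For $(t,x)$ near $(0,x_0)$, a path (2.6) with $p=0$ ending at $(t,x,b)$ passes through a point $(0,z,a)$ close to $(0,x_0,b)$. Then $a>g(z)$, so $u(t,x)\le b$.

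Let $g$ be l.s.c. and bounded below, and let $b>u_*(0,x_0)$. There are paths from $(0,z_j,g(z_j))$ to $(t_j,x_j,b)$ with $(t_j,x_j)\to(0,x_0)$. By (2.3), $\dot\rho\ge-H(0,\rho)\dot\theta$. So the time needed to descend across $[\inf g-1,\inf g]$, or across $[b,b+1]$, is bounded away from zero. For large $j$, the component $\rho$ thus stays in $[\inf g-1,b+1]$. For every $L>0$, (2.3) then gives a constant $c_L$ such that

$$L|x_j-z_j|-c_Lt_j\le b-g(z_j).$$

Hence $z_j\to x_0$ and $\limsup g(z_j)\le b$, so that $g(x_0)\le b$. □

Fix a finite $T>0$ and put $\Pi=[0,T[\times\mathbb R^n$. We shall use the following conditions, in which $\kappa,\lambda\ge0$ are constants:

$$H(0,r)\le\kappa(1+|r|)\quad\text{for all }r; \tag{G}$$

$$r\mapsto H(p,r)+\lambda r\ \text{ is nondecreasing for every }p. \tag{L}$$

Both hold in cases a) and b) of Example 4.3. Let $\Lambda(r)=\int_0^r(1+|s|)^{-1}ds$, which is an increasing bijection of $\mathbb R$. Under (G), the inequality $\dot\rho\ge-H(0,\rho)\dot\theta$ shows that

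$$\Lambda(\rho)+\kappa\theta\ \text{ is nondecreasing along every path.} \tag{5.1}$$

**Proposition 5.3.** *Let $w:\Pi\to\mathbb R\cup\{+\infty\}$ be a l.s.c. supersolution, bounded below, with $w(0,\cdot)\ge g$. Assume that (G) holds or that $w$ is bounded. Then $\operatorname{epi}w\subset R$; in particular $u\le w$ on $\Pi$.*

*Proof.* Let $(t_0,x_0,b)\in\operatorname{epi}w$ with $t_0>0$, and take $t_1\in]t_0,T[$. Choose $B>|b|$ with $w>-B$. Under (G), require also $\Lambda(B)>\Lambda(b)+\kappa t_0$; otherwise require $B>\sup w$. Put

$$S=\{(t,x,r):0\le t\le t_1,\ w(t,x)\le r\le B\}.$$

Let $\Sigma$ be the union of the hyperplanes $\{t=0\}$ and $\{t=t_1\}$, together with $\{r=B\}$ under (G).

Take $k$ as in (2.4) for the values in $[-B,B]$. Outside $\Sigma$ define

$$F(t,x,r)=-\{(t',x',\ell)\in C_r:\ell+kt'=1\},$$

with $r$ truncated to $[-B,B]$. These sets are convex and contain $(0,0,-1)$. By (2.4) they lie in a fixed closed ball centered at the origin. On $\Sigma$ let $F$ be that ball. Then $F$ has a closed graph.

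We check the hypothesis of Lemma 2.1, which is obvious on $\Sigma$. Let $\nu$ be a proximal normal to $S$ at $(X,r)\notin\Sigma$. If its last component is nonnegative, use $f=(0,0,-1)$. Otherwise we may suppose $\nu=(\eta,-1)$. Then $r=w(X)<B$, and $S$ coincides with $\operatorname{epi}w$ near $(X,r)$. So $w(X')\ge w(X)+\langle X'-X,\eta\rangle-c|X'-X|^2$ near $X$, for some $c$ ([10], Chapter 1, Theorem 2.5). Hence $\tau+H(p,r)\ge0$. For $v\in\partial_pH(p,r)$, a negative multiple $f$ of $(1,v,\langle v,p\rangle-H(p,r))$ belongs to $F(X,r)$. It satisfies $\langle f,\nu\rangle\le0$.

Thus a solution of $\dot y\in F(y)$ starts at $(t_0,x_0,b)$ and stays in $S$. Until it meets $\Sigma$ it is a reversed path, along which $r+kt$ decreases at unit speed. As $r+kt$ is bounded on $S$, the solution does meet $\Sigma$. The first contact is not on $\{t=t_1\}$, since $t$ does not increase. Under (G) it is not on $\{r=B\}$, by (5.1). So it is a point $(0,z,a)$ with $a\ge w(0,z)\ge g(z)$. □

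**Proposition 5.4.** *Let $w:\Pi\to\mathbb R$ be an u.s.c. subsolution with $w(0,\cdot)\le g$. Assume that (L) holds, or that both $w$ and $H$ are locally Lipschitz. Then $w\le u$ on $\Pi$.*

*Proof.* Assume (L). Let $(\Xi,\rho):[0,1]\to\Pi\times\mathbb R$ be a path starting in $\{0\}\times\operatorname{epi}g$, and let $N$ be a compact neighborhood of $\Xi([0,1])$ relative to $\Pi$. Fix $\delta>0$. For $\varepsilon>0$ set

$$\psi(s)=\max_{Y\in N}\Big(e^{-\lambda\theta(s)}\big(w(Y)-\rho(s)\big)-\frac{|Y-\Xi(s)|^2}{2\varepsilon}\Big).$$

The function $\psi\vee\delta$ is Lipschitz, since only points with $\min\rho\le w(Y)\le\max_Nw$ contribute to it.

When $\psi(s)\ge\delta$, every maximizer $Y$ satisfies $w(Y)\ge\rho(s)+\delta$ and $|Y-\Xi(s)|=O(\sqrt\varepsilon)$. For small $\varepsilon$ this forces $\theta(s)>0$ and $Y\in\operatorname{int}N$. Otherwise, letting $\varepsilon\to0$, we would find $s$ with $\theta(s)=0$ and $w(\Xi(s))\ge\rho(s)+\delta$. That is impossible, because the path moves vertically upward as long as $\theta=0$. In particular $\psi(0)<\delta$.

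Consider a point $s\in]0,1[$ where $\psi>\delta$, where $\psi$ and the path are differentiable, and where (2.3) holds. Let $Y$ be a maximizer and $\eta=e^{\lambda\theta}(Y-\Xi)/\varepsilon$. The subsolution inequality gives $\tau+H(p,w(Y))\le0$. Differentiating with $Y$ fixed, we get

$$e^{\lambda\theta}\dot\psi=\langle\dot\Xi,\eta\rangle-\dot\rho-\lambda\dot\theta\,(w(Y)-\rho)\le\dot\theta\,\big(H(p,\rho)+\lambda\rho-H(p,w(Y))-\lambda w(Y)\big)\le0.$$

Hence $\psi(1)\le\delta$. Taking $Y=\Xi(1)$ and letting $\delta\to0$ gives $w(\Xi(1))\le\rho(1)$. We conclude by (4.2).

In the locally Lipschitz case, $|p|$ is at most the Lipschitz constant of $w$ on $N$. The same proof works with $\lambda$ a Lipschitz constant of $H$ on the corresponding compact set. □

Combining these results identifies (4.1) among the solutions of the Cauchy problem.

**Theorem 5.5.** *Let $H$ be continuous and convex in $p$, let $g$ be l.s.c. and bounded below, and let $u$ be given by (4.1).*

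*a) Under (G), $u$ is l.s.c. and bounded below on $\Pi$, and the infimum in (4.1) is attained wherever it is finite. Moreover $u$ is the least supersolution $w$ on $\Pi$ that is bounded below and satisfies $w(0,\cdot)\ge g$. Without (G), the same holds among bounded supersolutions, provided $u$ is bounded on $\Pi$.*

*b) Assume (L), and let $g$ be real-valued and continuous. If $g$ is bounded, $u$ is the unique bounded continuous viscosity solution of (1.1) on $\Pi$. If (G) holds, $u$ is the unique continuous viscosity solution on $\Pi$ that is bounded below.*

*c) If $H$ is locally Lipschitz, every bounded, locally Lipschitz viscosity solution of (1.1) on $\Pi$ coincides with $u$.*

*Proof.* a) Under (G), $u$ is bounded below on $\Pi$ by (5.1). In both cases, Theorem 5.1 and Lemma 5.2 allow us to apply Proposition 5.3 to $w=u_*$. So $\operatorname{epi}u_*\subset R\subset\operatorname{epi}u$ over $\Pi$. This gives $u=u_*$ and attainment. Minimality follows from Proposition 5.3.

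b) Let $v\in\partial_pH(0,0)$. By (L), the equations $\dot\theta=1$, $\dot\xi=v$, $\dot\rho=|H(0,0)|+\lambda\rho$ define a path if $\rho(0)\ge0$. Therefore

$$u(t,x)\le e^{\lambda t}\big(g(x-tv)^++t|H(0,0)|\big).$$

Condition (L) also gives the inequality in (G) for $r\le0$, with a suitable $\kappa$. So $\Lambda(\rho\wedge0)+\kappa\theta$ is nondecreasing along paths, and $u$ is bounded below on $\Pi$.

Thus a) applies in both cases, and $u^*$ is real-valued. Theorem 5.1, Lemma 5.2 and Proposition 5.4 yield $u^*\le u$. Hence $u$ is a continuous solution. Uniqueness follows from Propositions 5.3 and 5.4, and so does c). □

**Remark 5.6.** Without (L), jumps may appear, as for the Burgers equation $H(p,r)=rp$. Formula (4.1) then gives the least supersolution, which in general is not the entropy solution.

## 6. Piecewise analyticity and homogenization

We first use the fact that the integrals in (3.1) are areas. Two known results are needed.

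- For a globally subanalytic family of plane sets, the set of parameters where the area is finite is globally subanalytic. On that set, the area is a polynomial in globally subanalytic functions and their logarithms ([11]).
- The structure $\mathbb R_{\rm an,exp}$, generated by the globally subanalytic sets and the exponential, is o-minimal and admits analytic cell decomposition ([13]).

**Theorem 6.1.** *Assume that $H$ and $\operatorname{epi}g$ are semialgebraic or, more generally, globally subanalytic. Then the function (4.1) is definable in $\mathbb R_{\rm an,exp}$. In particular $[0,+\infty[\times\mathbb R^n$ is a finite disjoint union of connected real analytic manifolds, on each of which $u$ is analytic or identically $\pm\infty$.*

*Proof.* The relation $q\in Q(\eta,r)$, and the admissibility of $\eta$ on $[m,M]$, are expressed by first-order formulas in $H$. They are therefore globally subanalytic. Up to sign, the two integrals in (3.1) are the areas of

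$$\{(r,q):a\wedge b\le r\le a\vee b,\ 0\le q<q_-(\eta,r)\}\quad\text{and}\quad\{(r,q):r\in[m,a]\cup[b,M],\ q\in Q(\eta,r)\}.$$

By [11], $\Phi$ is definable in $\mathbb R_{\rm an,exp}$ as an extended real-valued function of $(\eta,a,b,m,M)$. Formula (4.1) quantifies only over finitely many real variables, so $u$ is definable too. The decomposition follows from [13]. □

We turn to the equation $u_t+H(Du,u/\varepsilon)=0$. Let $\vartheta$ be an invertible ergodic measure-preserving transformation of a probability space $\Omega$. Let $H_\omega$ be continuous, convex in $p$ and measurable in $\omega$, with

$$H_\omega(p,r+1)=H_{\vartheta\omega}(p,r),\qquad\sup_{\omega,r}|H_\omega(p,r)|<+\infty\quad\text{for each }p. \tag{6.1}$$

By convexity, this bound is uniform on bounded sets of $p$. The 1-periodic case is the one where $\Omega$ is a point.

Denote by $u^\varepsilon$ the function (4.1) for the Hamiltonian $H_\omega(p,r/\varepsilon)$. Condition (G) holds, so Theorem 5.5 applies to it. In particular, for bounded continuous $g$, it is the usual viscosity solution whenever $H_\omega$ is Lipschitz in $r$ uniformly in $p$.

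A measurable function $f(r,\omega)\ge0$ is *stationary* if $f(r+1,\omega)=f(r,\vartheta\omega)$, and its mean is $\bar f=\mathbb E\int_0^1f\,dr$. A *weight* is a stationary function that is locally bounded in $r$ and has finite mean. Set

$$\bar H(p)=\inf\big\{c:\text{for some weight }q\text{ of mean }1,\ \text{a.s. }\hat H_\omega(p,q(r,\omega),r)\le c\text{ for all }r\big\}. \tag{6.2}$$

This function is convex, since $\hat H$ is convex in $(p,q)$. It is finite: the weight $q=1$ gives an upper bound, and the inequality $\hat H(p,q,r)\ge\langle v,p\rangle+qH(0,r)$ for $v\in\partial_pH(0,r)$ gives a lower one. For $t>0$ put

$$\sigma(t,x)=t\bar H^*(x/t)=\sup\{\langle X,\eta\rangle:\tau+\bar H(p)<0\},\qquad\bar u(t,x)=\inf_z\big(g(z)+\sigma(t,x-z)\big).$$

Thus $\bar u$ is the Hopf-Lax solution associated with $\bar H$. Finally fix $\eta_0=(-k,0)$, with $k$ so large that

$$1\in Q(\eta_0+\zeta,r)\quad\text{for all }|\zeta|\le1,\ r\in\mathbb R,\ \omega\in\Omega. \tag{6.3}$$

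**Lemma 6.2.** *Let $\eta$ be almost surely admissible on $[0,1]$, and let $\mu$ be a real number between the means $\bar q_-$ and $\bar q_+$ of $q_\pm(\eta,\cdot)$. Then $\langle X,\eta\rangle\le\mu\,\sigma(X)$ whenever $t>0$ and $\sigma(X)<+\infty$.*

*Proof.* By stationarity, $\eta$ is almost surely admissible on every compact interval. For real $j\ge0$, the function $q=q_+\wedge(q_-+j)$, set equal to $0$ on the exceptional event, is a weight. Almost surely $q\in Q(\eta,\cdot)$.

For $\delta>0$, the weight $(q+\delta)/(\bar q+\delta)$ has mean 1. By (6.3) it lies in $Q(\eta',\cdot)$, where $\eta'=(\eta+\delta\eta_0)/(\bar q+\delta)$. So $\tau'+\bar H(p')\le0$, and $\langle X,\eta'\rangle\le\sigma(X)$. Letting $\delta\to0$ gives $\langle X,\eta\rangle\le\bar q\,\sigma(X)$.

The mean $\bar q$ depends continuously on $j$. It equals $\bar q_-$ for $j=0$ and tends to $\bar q_+$ as $j\to\infty$. The lemma follows. □

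**Theorem 6.3.** *If $H$ is 1-periodic in $r$, then for every $g$ and every $\varepsilon>0$,*

$$\bar u-\varepsilon\le u^\varepsilon\le\bar u+2\varepsilon\quad\text{on }]0,+\infty[\times\mathbb R^n.$$

*Proof.* Dilating $(t,x,u)$, we may assume $\varepsilon=1$. Fix $z$ with $a=g(z)$ finite, and put $Y=(t,x-z)$.

Suppose that a path joins $(0,z,a)$ to $(t,x,b)$. If $\tau+\bar H(p)<0$, some weight $q$ of mean 1 lies in $Q(\eta,\cdot)$. By (2.5) and periodicity, $\langle Y,\eta\rangle\le\int_a^bq\,dr\le b-a+1$. Hence $a+\sigma(Y)\le b+1$, which proves the first inequality.

Conversely, suppose $\sigma(Y)<+\infty$. Let $N$ be the least nonzero integer with $N\ge\sigma(Y)$, so that $N\le\sigma(Y)+2$. Let $I$ be the segment between $a$ and $b=a+N$. Any $\eta$ admissible on $I$ is admissible on $[0,1]$. For such $\eta$, $\Phi_I(\eta,a,b)$ equals $N\bar q_-$ if $N>0$, and $N\bar q_+$ if $N<0$. Lemma 6.2 gives $\langle Y,\eta\rangle\le\Phi_I(\eta,a,b)$ in both cases. By (4.1), $u^1(t,x)\le a+N\le a+\sigma(Y)+2$. □

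**Theorem 6.4.** *Assume (6.1). Almost surely, for every bounded continuous $g$, the functions $u^\varepsilon$ converge to $\bar u$ locally uniformly on $]0,+\infty[\times\mathbb R^n$ as $\varepsilon\to0$.*

*Proof.* If $f$ is stationary with finite mean, Birkhoff's theorem shows that, almost surely, $\int_a^bf(r/\varepsilon,\omega)\,dr\to(b-a)\bar f$ locally uniformly in $(a,b)$. We apply this to the following countable family, indexed by the rational vectors $\eta$:

- if $\tau+\bar H(p)<0$, one weight $q_\eta$ of mean 1 lying almost surely in $Q(\eta,\cdot)$;
- the function equal to 1 on $[j,j+1[$ when $\eta$ is not admissible on $[j,j+1]$, and to 0 otherwise;
- if $\eta$ is almost surely admissible on $[0,1]$, the functions $q_-\wedge j$ for $j\in\mathbb N$, and $q_+$ if its mean is finite.

Fix $\omega$ outside all the corresponding null sets. Let $X_\varepsilon\to X=(t,x)$ with $t>0$. It suffices to prove that $u^\varepsilon(X_\varepsilon)\to\bar u(X)$.

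Let $b>\liminf u^\varepsilon(X_\varepsilon)$. Along a subsequence there are paths from $(0,z_\varepsilon,g(z_\varepsilon))$ to $(X_\varepsilon,b)$. By (2.4) the points $z_\varepsilon$ are bounded, so we may assume $z_\varepsilon\to z$. Applying (2.5) to $q_\eta(\cdot/\varepsilon)$ and passing to the limit, we obtain $\langle X-(0,z),\eta\rangle\le b-g(z)$ for all rational $\eta$ with $\tau+\bar H(p)<0$. Hence $\bar u(X)\le b$.

Now let $b>\bar u(X)$. Choose $z$ and $a>g(z)$, with $a\ne b$, such that $Y=X-(0,z)$ satisfies $\sigma(Y)<b-a$. Let $K$ be a closed ball about $z$, of radius $\beta>0$, on which $g\le a$. Let $I$ be the segment between $a$ and $b$.

Suppose that $u^\varepsilon(X_\varepsilon)>b$ along a subsequence. Then condition b) of Theorem 3.3 fails for some $\eta_\varepsilon$. So there is a bounded Borel function $q_\varepsilon(r)\in Q(\eta_\varepsilon,r/\varepsilon)$ on $I$ whose average $\mu_\varepsilon$ satisfies

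$$\langle X_\varepsilon-(0,z),\eta_\varepsilon\rangle>\beta|p_\varepsilon|+\mu_\varepsilon(b-a).$$

Indeed, one takes $q_-$ if $a<b$, and $q_+\wedge j$ with $j$ large if $a>b$. Normalize by $|\eta_\varepsilon|+\mu_\varepsilon=1$ and extract a limit $(\eta,\mu)\ne0$. Then

$$\langle Y,\eta\rangle\ge\beta|p|+\mu(b-a). \tag{6.4}$$

Given $\delta>0$, take a rational $\eta'$ with $|\eta'-\eta-\delta\eta_0|<\delta/2$. By (6.3), for small $\varepsilon$ one has $q_\varepsilon(r)+\delta\in Q(\eta',r/\varepsilon)$ on $I$. Thus $\eta'$ is admissible on $I/\varepsilon$ for the Hamiltonian $H_\omega$. By the choice of $\omega$, it follows that $\eta'$ is almost surely admissible on $[0,1]$, and that

$$\bar q_-(\eta')\le\mu+\delta\le\bar q_+(\eta').$$

Lemma 6.2 gives $\langle Y,\eta'\rangle\le(\mu+\delta)\sigma(Y)$. Letting $\delta\to0$, we get $\langle Y,\eta\rangle\le\mu\sigma(Y)$.

Since $\sigma(Y)<b-a$, comparison with (6.4) forces $p=0$ and $\mu=0$. Then $\tau t=\langle Y,\eta\rangle=0$, so $(\eta,\mu)=0$, a contradiction. Therefore $\limsup u^\varepsilon(X_\varepsilon)\le b$. □
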